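\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode,float}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{A Short Convergence Proof for Greedy Kaczmarz Methods\\
with Oblique Projection and an Arbitrary Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For consistent linear systems, Wang, Li, Bao and Liu proved linear convergence
of two Kaczmarz methods with oblique projection, the greedy randomized method
(GRKO) and the maximal weighted residual method (MWRKO). We derive both theorems
from one Gram--Schmidt step and one comparison of signs. The greedy threshold,
on which the earlier proofs rest, is never estimated. The argument therefore
applies to every threshold, and MWRKO is the case of the largest one. It also
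gives a better bound: after the first step, GRKO contracts in expectation by the
factor previously obtained for MWRKO.
\end{abstract}

\section{Introduction}

Let $A\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$, and suppose that the
linear system
\begin{equation}\label{sys}
Ax=b
\end{equation}
is consistent. Among its solutions, $x^*=A^\dagger b$ has the smallest Euclidean
norm.

The Kaczmarz method \cite{K37} enforces the equations of \eqref{sys} one at a
time, and its speed depends on how they are selected. Strohmer and Vershynin
\cite{SV09} sample the rows in proportion to their squared norms. McCormick
\cite{M77}, and later Du and Gao \cite{DG19}, studied the choice of the largest
weighted residual (MWRK). The greedy randomized (GRK) method of Bai and Wu
\cite{BW18,BW18r} samples among the rows whose weighted residual reaches a
threshold. When the rows are nearly parallel, it pays to enforce two equations
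together, as in the two-subspace method of Needell and Ward \cite{NW13} and the
oblique projection method of Li et al.\ \cite{LWBL21}. Wang, Li, Bao and Liu
\cite{WLBL21} joined the oblique step to the two greedy rules. Their main results
are the convergence theorems for the resulting GRKO and MWRKO methods.

The simplest later analysis that we know is due to Su, Han, Zeng and Xie
\cite{SHZX1,SHZX2}. They observed that the threshold guarantees progress on every
run, so that no expectation is needed. In \cite{SHZX2} they also obtained the
MWRKO factor for a variant of GRKO with a raised threshold. Their proofs share
a chain of three estimates with those of \cite{BW18,WLBL21}: the largest weighted
residual is bounded below by an average, this yields a lower bound for the
threshold, and the threshold bounds the residual of the selected row.

In this paper that chain is replaced by the single line \eqref{key}. It uses only
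that the probability of a row, divided by its squared norm, is a nondecreasing
function of its weighted residual. The value of the threshold plays no role, so
one calculation covers both methods and all their greedy steps. It also gives the
MWRKO factor for GRKO in expectation, with no change to the algorithm.

The tools are not new. Line \eqref{key} is the classical argument for Chebyshev's
sum inequality \cite[\S2.17]{HLP}. Gower et al.\ \cite{GMMN} and Steinerberger
\cite{S20} showed, for rules without a threshold, that sampling by residual size
does at least as well as uniform sampling; see also \cite{C26} for Jacobi
relaxation. The gain from one vanishing residual appears in \cite{BW18}, and from
two in \cite{WLBL21}. That the oblique step is an orthogonal projection is
explained in \cite[\S2.2]{SHZX2}. Our proofs do not rely on any result of these
papers.

Section 2 describes the oblique step and proves two lemmas, which contain all the
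work. Section 3 deduces the two theorems. Section 4 gives three exact examples,
and Section 5 concludes.

We write $a_j^T$ for the $j$th row of $A$, $R(\cdot)$ and $N(\cdot)$ for range and
null space, and $P_C$ for the orthogonal projection onto $C$. The smallest
nonzero eigenvalue of $A^TA$ is $\lambda$, so that
\begin{equation}\label{spec}
\|Ae\|^2\ge\lambda\|e\|^2\qquad\text{for } e\in R(A^T).
\end{equation}
Given $x^{(0)}\in\mathbb R^n$, let $\tilde x$ be the solution of \eqref{sys} with
$P_{N(A)}\tilde x=P_{N(A)}x^{(0)}$. The error of the iterate $x^{(k)}$ is
$e_k=\tilde x-x^{(k)}$; thus $e_0\in R(A^T)$. Its residual and squared weighted
residuals are
\[
r^{(k)}=b-Ax^{(k)}=Ae_k,\qquad d^{(k)}_j=\frac{|r^{(k)}_j|^2}{\|a_j\|^2}.
\]
The superscript is dropped when $k$ is fixed, and $E_k$ is the expectation given
the first $k$ steps. Put
\[
\gamma_k=\max_{|J|=m-\min\{k,2\}}\ \sum_{j\in J}\|a_j\|^2,\qquad
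\Delta=\max_{i\ne j}\sin^2\angle(a_i,a_j),\qquad
\rho_k=1-\frac{\lambda}{\Delta_k\gamma_k},
\]
where $J\subseteq\{1,\dots,m\}$, $\Delta_0=1$, and $\Delta_k=\Delta$ for $k\ge1$.
Thus $\gamma_0=\|A\|_F^2$, and $\gamma_1,\gamma_2,\Delta,\rho_k$ are the constants
of \cite{WLBL21}. For the methods and constants of that paper to be defined, $A$
must have no zero row, at least three rows, and rank at least two. We assume this
throughout.

\section{The Oblique Projection Step and its Lemmas}

Set $a_{i_0}=0$, and let $w_k$ be the component of the new row $a_{i_{k+1}}$
orthogonal to the previous row $a_{i_k}$:
\[
w_0=a_{i_1},\qquad
w_k=a_{i_{k+1}}-\frac{\langle a_{i_k},a_{i_{k+1}}\rangle}{\|a_{i_k}\|^2}\,a_{i_k}
\quad(k\ge1).
\]
By the definition of the sine, $\|w_k\|^2\le\Delta_k\|a_{i_{k+1}}\|^2$. Both
methods have the following form.

\begin{algorithm}[H]
\caption{Kaczmarz iteration with oblique projection}\label{alg}
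\begin{algorithmic}[1]
\For{$k=0,1,2,\dots$, as long as $r^{(k)}\ne0$,}
\State select an index $i_{k+1}$, with $r^{(k)}_{i_{k+1}}\ne0$ if $k\ge1$
\State $x^{(k+1)}=x^{(k)}+r^{(k)}_{i_{k+1}}\,w_k/\|w_k\|^2$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{step}
Every step of Algorithm \ref{alg} is well defined. The new error $e_{k+1}$ lies in
$R(A^T)$, is orthogonal to $a_{i_k}$ and $a_{i_{k+1}}$, and satisfies
\begin{equation}\label{drop}
\|e_{k+1}\|^2\le\|e_k\|^2-d^{(k)}_{i_{k+1}}/\Delta_k .
\end{equation}
\end{lemma}

\begin{proof}
By induction, $e_k\in R(A^T)$ and $e_k\perp a_{i_k}$; this is clear for $k=0$.
Hence $r^{(k)}_{i_{k+1}}=\langle a_{i_{k+1}},e_k\rangle=\langle w_k,e_k\rangle$.
It follows that $w_k\ne0$ (for $k=0$, it is a row of $A$) and that
\[
e_{k+1}=e_k-\frac{\langle w_k,e_k\rangle}{\|w_k\|^2}\,w_k .
\]
Both terms lie in $R(A^T)$ and are orthogonal to $a_{i_k}$. Their difference is
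also orthogonal to $w_k$, and therefore to $a_{i_{k+1}}$. By Pythagoras' theorem,
the squared error decreases by
$|r^{(k)}_{i_{k+1}}|^2/\|w_k\|^2\ge d^{(k)}_{i_{k+1}}/\Delta_k$.
\end{proof}

By \eqref{spec}, the iteration can stop only at $\tilde x$. If it does, we set all
later iterates equal to $\tilde x$.

For $0<\tau\le\max_jd_j$, \emph{sampling with threshold $\tau$} means drawing
$i_{k+1}$ from $\{j:d_j\ge\tau\}$ with probabilities proportional to $r_j^2$.
Since $r_j^2=\|a_j\|^2d_j$, the probability of the index $j$ is
\begin{equation}\label{prob}
\|a_j\|^2\varphi(d_j),\qquad\text{where}\quad
\varphi(u)=\begin{cases}cu,&u\ge\tau,\\ 0,&u<\tau,\end{cases}
\end{equation}
and $c>0$ is the normalizing constant. The function $\varphi$ is nonnegative and
nondecreasing.

\begin{lemma}\label{select}
Let $x^{(k)}$, $k\ge0$, be any iterate of Algorithm \ref{alg} with $r^{(k)}\ne0$.
If $i_{k+1}$ is sampled with any threshold, then
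\[
E_k\,d_{i_{k+1}}\ge\lambda\|e_k\|^2/\gamma_k .
\]
\end{lemma}

\begin{proof}
Let $J=\{j:r_j\ne0\}$. By Lemma \ref{step}, $J$ omits $i_k$ if $k\ge1$, and also
$i_{k-1}$ if $k\ge2$. These two indices differ, because
$r^{(k-1)}_{i_k}\ne0=r^{(k-1)}_{i_{k-1}}$. Thus
$\sum_{j\in J}\|a_j\|^2\le\gamma_k$.

Put $t=\|r\|^2/\gamma_k$. The probabilities \eqref{prob} sum to one over $J$, and
$(\varphi(d_j)-\varphi(t))(d_j-t)\ge0$ for every $j$. Therefore
\begin{equation}\label{key}
E_k\,d_{i_{k+1}}-t
=\sum_{j\in J}\|a_j\|^2\varphi(d_j)(d_j-t)
\ge\varphi(t)\sum_{j\in J}\bigl(r_j^2-t\|a_j\|^2\bigr)\ge0 .
\end{equation}
Finally, $t\ge\lambda\|e_k\|^2/\gamma_k$ by \eqref{spec}.
\end{proof}

\section{Convergence of the Two Greedy Methods with Oblique Projection}

\subsection{The Greedy Randomized Method}

The GRKO method is Algorithm \ref{alg} with $i_1$ uniform on $\{1,\dots,m\}$ and
with $i_{k+1}$, $k\ge1$, sampled with the threshold
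\begin{equation}\label{tau}
\tau_k=\frac12\Bigl(\max_jd^{(k)}_j+\frac{\|r^{(k)}\|^2}{\|A\|_F^2}\Bigr).
\end{equation}
In the notation of \cite{WLBL21}, $\tau_k=\varepsilon_k\|r^{(k)}\|^2$. The rule is
well defined because the second term in the bracket is a weighted mean of the
$d^{(k)}_j$. The factors in \cite[Theorem 1]{WLBL21} are
\[
\zeta_0=1-\frac{\lambda}{m\gamma_0},\qquad
\zeta_k=1-\frac{\lambda}{2\Delta}\Bigl(\frac1{\gamma_k}+\frac1{\gamma_0}\Bigr)
\quad(k\ge1).
\]
For $k\ge1$ we have $\gamma_k<\gamma_0$, and so $\rho_k<\zeta_k$.

\begin{theorem}\label{grko}
Let $x^{(0)}\in\mathbb R^n$ be arbitrary. For each $k\ge1$, the GRKO iterates
satisfy
\begin{equation}\label{main}
E\|x^{(k)}-\tilde x\|^2
\le\zeta_0\prod_{s=1}^{k-1}\rho_s\;\|x^{(0)}-\tilde x\|^2
\le\prod_{s=0}^{k-1}\zeta_s\;\|x^{(0)}-\tilde x\|^2 ,
\end{equation}
unless the left side is already zero. Moreover, $x^{(k)}\to\tilde x$ in mean square
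and almost surely, and $\tilde x=A^\dagger b$ if $x^{(0)}\in R(A^T)$. The same holds
with any thresholds in place of \eqref{tau}.
\end{theorem}

\begin{proof}
For the uniform first index, $\|a_j\|^2\le\gamma_0$ and \eqref{spec} give
\[
E\,d^{(0)}_{i_1}\ge\frac{\|r^{(0)}\|^2}{m\gamma_0}
\ge\frac{\lambda\|e_0\|^2}{m\gamma_0}.
\]
Inserting this and Lemma \ref{select} into \eqref{drop}, we get
\begin{equation}\label{one}
E\|e_1\|^2\le\zeta_0\|e_0\|^2,\qquad
E_s\|e_{s+1}\|^2\le\rho_s\|e_s\|^2\quad(s\ge1).
\end{equation}
These inequalities also hold after the method has stopped, since both sides are
then zero. Take full expectations. If $E\|e_k\|^2>0$, reading them backwards from
$s=k-1$ shows that all factors involved are positive, and \eqref{main} follows.

Since $\rho_s=\rho_2<1$ for $s\ge2$, we have $E\|e_k\|^2\to0$. As $\|e_k\|$ is
nonincreasing, $e_k\to0$ almost surely. If $x^{(0)}\in R(A^T)$, then
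$\tilde x=x^{(0)}+e_0$ is the solution lying in $R(A^T)$, which is $A^\dagger b$.
\end{proof}

\begin{remark}
The proviso after \eqref{main} serves only to exclude negative factors once the
system has been solved exactly; see Example \ref{neg}. It can be dropped, here and
in Theorem \ref{mwrko}, when $A$ has rank at least three. Indeed, there is then a
unit vector $e\in R(A^T)$ orthogonal to $a_1$ and $a_2$, and
\[
\lambda\le\sum_{j\ge3}\langle a_j,e\rangle^2
\le\sum_{j\ge3}\|a_j\|^2\sin^2\angle(a_1,a_j)\le\Delta\gamma_2 .
\]
Hence $0\le\rho_s\le\zeta_s$ for all $s$.
\end{remark}

\subsection{The Maximal Weighted Residual Method}

The MWRKO method is Algorithm \ref{alg} with $i_{k+1}$ a maximizer of $d^{(k)}_j$
for every $k\ge0$. Ties may be broken in any way. The next statement is
\cite[Theorem 2]{WLBL21}.

\begin{theorem}\label{mwrko}
Let $x^{(0)}\in\mathbb R^n$ be arbitrary. For each $k\ge1$, the MWRKO iterates
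satisfy
\[
\|x^{(k)}-\tilde x\|^2\le\prod_{s=0}^{k-1}\rho_s\;\|x^{(0)}-\tilde x\|^2 ,
\]
unless the left side is already zero. Moreover, $x^{(k)}\to\tilde x$, and
$\tilde x=A^\dagger b$ if $x^{(0)}\in R(A^T)$.
\end{theorem}

\begin{proof}
For the largest threshold, Lemma \ref{select} reads
$\max_jd^{(s)}_j\ge\lambda\|e_s\|^2/\gamma_s$. So \eqref{drop} gives
$\|e_{s+1}\|^2\le\rho_s\|e_s\|^2$ for all $s\ge0$, and we conclude as before.
\end{proof}

\begin{remark}
The bound on every run, obtained by the argument of \cite{SHZX1,SHZX2}, is not
lost. For $k\ge1$, the last proof and \eqref{spec} show that the threshold
\eqref{tau} is at least
$\frac\lambda2(\gamma_k^{-1}+\gamma_0^{-1})\|e_k\|^2$. Since
$d_{i_{k+1}}\ge\tau_k$, inequality \eqref{drop} gives
$\|e_{k+1}\|^2\le\zeta_k\|e_k\|^2$. In particular, every run of GRKO converges to
$\tilde x$.
\end{remark}

\begin{remark}
For the ordinary Kaczmarz step, the case $k=0$ of Lemma \ref{step} applies at
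every iteration and provides one vanishing residual. Line \eqref{key} then gives
the expected factor $1-\lambda/\gamma_1$ for $k\ge1$. So GRK and its relaxed
versions \cite{BW18,BW18r} satisfy in expectation the bound proved for MWRK in
\cite{DG19}.
\end{remark}

\section{Numerical Examples}

The following examples are computed exactly and are not used in the proofs. In
each of them $x^{(0)}=0$.

\begin{example}[The one-step factors are attained]
Let $A=I_m$ with $m\ge4$, and let $b=(1,\dots,1)^T$. Each step of either method
removes one coordinate of the error, so $\|e_k\|^2=m-k$ for $k\le m$. Here
$\lambda=\Delta=1$, and $\rho_k=1-1/(m-k)$ for $k=0,1,2$. At these steps
$\|e_{k+1}\|^2=\rho_k\|e_k\|^2$.
\end{example}

\begin{example}[The improved factor needs the expectation]
Let $A=I_3$ and $b=(1,10,9)^T$, and suppose that GRKO draws $i_1=1$. Then
$d^{(1)}=(0,100,81)$ and $\tau_1=481/6<81$, so rows 2 and 3 are both eligible. As
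\eqref{one} predicts,
\[
E_1\|e_2\|^2=\frac{16200}{181}<\frac{181}{2}=\rho_1\|e_1\|^2 .
\]
Row 3, however, gives $\|e_2\|^2=100>\rho_1\|e_1\|^2$. An estimate for the worst
eligible row therefore cannot prove \eqref{one}.
\end{example}

\begin{example}[Exact termination]\label{neg}
Let the rows of $A$ be the unit vectors of $\mathbb R^2$ at angles $0$, $\pi/3$ and
$2\pi/3$, and let $b\in R(A)$ be nonzero. Then $\lambda=3/2$, $\Delta=3/4$ and
$(\zeta_0,\zeta_1,\zeta_2)=(5/6,\,1/6,\,-1/3)$. The last expression in \eqref{main}
is negative for $k=3$, while $x^{(2)}=\tilde x$ on every run. So the product bound
cannot in general be continued past exact termination.
\end{example}

\section{Conclusion}

The convergence theorems for GRKO and MWRKO follow from two facts. The oblique
step is a Gram--Schmidt step on the error, and a selection rule that is monotone
in the weighted residual does at least as well as the norm-weighted average over
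the unsatisfied equations. No estimate of the threshold is needed, and after the
first step both methods obey the same bound in expectation.

\end{document}
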